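# Which Neurons Inhibit? A Sharp √N Threshold for High-Dimensional Hawkes Processes with Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the balanced Hawkes network of $N$ exciting and $N$ inhibiting neurons whose potential converges to a Cox–Ingersoll–Ross process. We ask how long its spike trains must be recorded to tell which neurons are which. The answer is $T=\tau_c\sqrt N/a$, where $a$ is the slope of the rate function and $\tau_c\approx1.77$ is an explicit universal constant. Before this time, we compute the limit of the optimal misclassification rate, which decreases only to about $10\%$. After it, all the neurons can be classified without a single error, even if the parameters are unknown. We also compute the limiting mutual information. No Feller-type condition is needed.

## 1 Introduction

In a Hawkes process [12], every event changes the rate of the later ones. When the events are spikes, the sign of this change is an attribute of the emitting neuron, which is either exciting or inhibiting. A recording shows which neuron fired and when, but it does not show this sign.

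Belmabrouk, Ben Alaya and Erny [3] study a network of $n=2N$ neurons in the diffusive scaling of [10]. Let $\sigma_j\in\{\pm1\}$ be the type of neuron $j$, with $\sum_j\sigma_j=0$. The spike trains $Z^1,\dots,Z^n$ have no common jumps, and each has intensity $a(X_{t-})_+$, where

$$X_t=v_0+(x_0-v_0)e^{-\alpha t}+\frac1{\sqrt N}\sum_{j=1}^n\sigma_j\int_{[0,t]}e^{-\alpha(t-s)}\,dZ^j_s. \tag{1}$$

Assuming $4a<\alpha v_0$, they approximate $X$ by a Cox–Ingersoll–Ross (CIR) process and estimate $(v_0,\alpha,a)$ from its trajectory. They compare this numerically with maximum likelihood based on signed spikes. The first method needs the potential and the second needs the types. This leads to our question: *how long must one observe the spike trains alone in order to recover the types?*

All neurons have the same intensity at all times. A type is visible only through a perturbation of size $N^{-1/2}$ of the activity that follows a spike. We show that the relevant time scale is $\sqrt N$, and that on this scale the optimal error jumps from a positive fraction of the network to no error at all.

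The following heuristic, which is not used in the proofs, explains the scale. Suppose that the types have mean posterior variance $D$. The unexplained part of $X$ then has variance $2aXD$ per unit time. The pooled spikes give Fisher information $2Na/X$ about $X$ per unit time. A Kalman–Bucy filter with these coefficients acquires information at rate

$$\tfrac12\sqrt{2aXD\cdot 2Na/X}=a\sqrt{ND}.$$

About $2N$ bits must be learned, so $T$ is of order $\sqrt N/a$. The level $X$ cancels because the rate function is linear. This is why $v_0$ and $\alpha$ do not appear in the answer.

The closest earlier work is that of Chevallier and Ost [4]. They recover the exciting and inhibiting communities of a system of binary chains on a random graph, with weights of order $1/N$. Up to logarithms, their misclassification rate vanishes for $T\gg N$, which is nearly optimal in their model, and they obtain exact recovery for $T\gg N^2$. With weights $1/N$, Delattre and Fournier [6] estimate the edge density of a Hawkes network. For sparse Hawkes networks, the graph can be recovered in polylogarithmic time [14, 16]. We know of no earlier result on the recovery of types in the diffusive scaling.

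Our formula for the mutual information is of replica-symmetric type. Such a formula was predicted by Tanaka [18] for random linear measurements, proved in [2, 17], and extended to generalized linear models in [1]. In those models the measurements are independent given the signal. Here there is a single trajectory, and the spikes that carry the signal also drive the process. We borrow three ideas from this literature:

- studying the information brought by each new measurement [17];
- adding a Gaussian side channel to obtain a Hamilton–Jacobi equation, as in Mourrat's approach [7];
- decorrelating the posterior by side information [9, 15].

Interpolation and Hamilton–Jacobi proofs normally start from the concentration of the free energy. We do not need this input. We show instead that the information density is, path by path, an approximate supersolution of a monotone finite-difference scheme in the sense of [5].

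Section 2 defines the statistical problem, Section 3 states the results, and Section 4 discusses them. The three theorems are proved in Sections 5, 6 and 7. The appendices contain two elementary lemmas and the classical results that we use.

## 2 Statistical model

We observe $Z_{[0,T]}=(Z^j_t)_{j\le n,\,t\le T}$. The integer $N$ and the initial value $x_0>0$ are known. The unknown vector of types $\sigma$ belongs to

$$\Sigma_N=\Big\{\sigma\in\{\pm1\}^n:\ \sum_j\sigma_j=0\Big\}.$$

The parameter $\theta=(v_0,\alpha,a)$ belongs to an arbitrary fixed compact set $\Theta\subset(0,\infty)^3$. It may depend on $N$, and all constants are uniform over $\Theta$.

We write $\mathbb P_{\theta,\sigma}$ for the law of the trains, and $X^{\theta,\sigma}$ for the right side of (1), seen as a functional of the trains. The rates grow at most linearly. Hence there is no explosion, and all moments are finite on bounded intervals.

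The **optimal misclassification rate** is

$$\mathcal R_N(T)=\inf_{\tilde\sigma}\max_{\sigma\in\Sigma_N}\mathbb E_{\theta,\sigma}\Big[\frac1n\#\{j:\tilde\sigma_j\ne\sigma_j\}\Big].$$

The infimum is over randomized estimators with values in $\{\pm1\}^n$, which may use $\theta$. Under $\mathbb P$ without a subscript, $\sigma$ is uniform on $\Sigma_N$. Permutations of the neurons act transitively on $\Sigma_N$, so the minimax risk equals the Bayes risk:

$$\mathcal R_N(T)=\tfrac12\,\mathbb E\big[1-|\mathbb E[\sigma_1\mid Z_{[0,T]}]|\big]. \tag{2}$$

The likelihood of the window $(t_1,t_2]$ given its past is

$$\mathcal L_{t_1,t_2}(\theta,\sigma)=\exp\Big(-na\int_{t_1}^{t_2}(X_t^{\theta,\sigma})_+dt\Big)\prod_{\text{spike times }t\in(t_1,t_2]}a(X^{\theta,\sigma}_{t-})_+ .$$

We consider two estimators, with ties broken uniformly at random.

1. For known $\theta$, $\hat\sigma_T(\theta)$ maximizes $\mathcal L_{0,T}(\theta,\cdot)$ over $\Sigma_N$.
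2. For unknown $\theta$, let $\Theta_N\subset\Theta$ be an $N^{-3}$-net with $O(N^9)$ points, and let $T'=T-N^{1/4}$. Choose $\theta^*\in\Theta_N$ maximizing $\mathcal L_{T',T}(\theta',\hat\sigma_{T'}(\theta'))$ over $\theta'$, and set $\sigma_T^*=\hat\sigma_{T'}(\theta^*)$.

## 3 Main results

Let $G$ be a standard Gaussian variable and $S$ an independent uniform sign. The channel $S\mapsto rS+\sqrt rG$ has mutual information and minimal mean square error

$$\psi(r)=r-\mathbb E\ln\cosh(r+\sqrt rG),\qquad \operatorname{mmse}(r)=2\psi'(r)=1-\mathbb E\tanh^2(r+\sqrt rG).$$

With $\psi(\infty)=\ln2$, define

$$f_\tau(r)=\psi(r)+\frac{\tau^2}{8r}\quad(0<r\le\infty),\qquad \tau_c=\Big(8\max_{r>0}\ r\,(\ln2-\psi(r))\Big)^{1/2}.$$

By Lemma B.1, $f_\tau$ has a unique minimizer $r_\tau$ when $\tau\ne\tau_c$. For $\tau>\tau_c$, it is $r_\tau=\infty$. For $\tau<\tau_c$, it is the smallest positive solution of

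$$4r^2\operatorname{mmse}(r)=\tau^2,$$

and it stays bounded as $\tau\uparrow\tau_c$.

In the three theorems, $N\to\infty$ and

$$\frac{aT}{\sqrt N}\longrightarrow\tau\in(0,\infty).$$

The first one gives the amount of information that the trains carry about the types.

**Theorem 3.1.** *We have*

$$\frac1{2N}\,I(\sigma;Z_{[0,T]})\longrightarrow\min_{0<r\le\infty}\Big\{\psi(r)+\frac{\tau^2}{8r}\Big\}.$$

The second one shows that classifying a neuron is asymptotically as hard as guessing $S$ in the scalar channel with $r=r_\tau$.

**Theorem 3.2 (Misclassification).** *If $\tau\neq\tau_c$, then $\mathcal R_N(T)\to\mathbb P(G>\sqrt{r_\tau})$.*

The limit is therefore bounded away from zero for $\tau<\tau_c$, and is zero for $\tau>\tau_c$. Above $\tau_c$, no additional logarithmic factor is needed to remove the last errors.

**Theorem 3.3 (Exact recovery).**

*(i) If $\tau<\tau_c$, every estimator satisfies $\mathbb P(\tilde\sigma=\sigma)\to0$, even if it uses $\theta$.*

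*(ii) If $\tau>\tau_c$, then, uniformly in $\sigma\in\Sigma_N$,*

$$\mathbb P_{\theta,\sigma}(\hat\sigma_T(\theta)=\sigma)\to1\qquad\text{and}\qquad\mathbb P_{\theta,\sigma}(\sigma^*_T=\sigma)\to1.$$

## 4 Numerical values and discussion

An approximate evaluation of the formulas gives $\tau_c\approx1.77$, and $r_\tau\approx1.6$ just below $\tau_c$. The optimal error thus decreases from $1/2$ to about $0.10$ and then drops to zero. For the values $N=2000$ and $a=1.5$ used in [3], the asymptotic threshold corresponds to $T\approx53$. These decimals play no role in the proofs, and we have not simulated the network.

Above the threshold, the signs of all spikes are recovered with probability tending to one. Any procedure based on signed spikes, such as the likelihood method considered in [3], can then be run on unsigned trains with the same limit law.

The theorems are information-theoretic. Our estimators search over $\Sigma_N$, and we do not know whether a polynomial-time method reaches $\tau_c$. We make no claim about recovery at $\tau=\tau_c$.

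## 5 Proof of Theorem 3.1

The mutual information, the risk and the optimal probability of exact recovery are monotone in $T$. Their claimed limits are continuous at the values of $\tau$ considered. We may therefore assume that $T=\tau\sqrt N/a$.

In Sections 5 and 6 we use the time $u=2a\sqrt N\,t$ and the potential $y_u=\sqrt NX_t$, keeping the name $Z^j$ for the trains. The horizon becomes $n\tau$, each $Z^j$ has intensity $(y_{u-})_+/n$, and

$$dy_u=(b-\varepsilon y_u)\,du+\sum_j\sigma_j\,dZ^j_u,\qquad b=\frac{\alpha v_0}{2a},\quad\varepsilon=\frac{\alpha}{2a\sqrt N}.$$

Let $\bar Z=\sum_jZ^j$, and let $\tilde Z^j$ be the compensated trains. A vector $w\in\mathbb R^n$ is *balanced* if $\sum_jw_j=0$. In that case $\sum_jw_j\,dZ^j=\sum_jw_j\,d\tilde Z^j$. The next lemma is proved in Appendix A.

**Lemma 5.1.** *There are $C,\rho>0$, with $\rho\le1/2$, such that:*

*(i) $y_u>-1$ and $\mathbb Ey_u\le C\sqrt N$ for all $u$;*

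*(ii) $\int_{u_1}^{u_2}\mathbb E(y_u+2)^{-\rho}du\le CN^{-\rho/2}(\sqrt N+u_2-u_1)$ for all $u_1<u_2$;*

*(iii) for fixed $L,\tau>0$, $\sum_{k\le n\tau/L}\mathbb P(y_{kL}\notin[N^{1/4},N^{3/4}])=o(n)$.*

We add two side observations, which are independent of each other and of the trains given $\sigma$.

- The first is $Y_s=s\sigma+B_s$, where $B$ is a standard Brownian motion in $\mathbb R^n$.
- The second, needed only in Section 6, depends on fixed $p\in[0,1]$ and $\beta\in(0,1)$. Independently for each $j$, $W_j$ equals $0$ with probability $1-p$, and $\pm\sigma_j$ with probability $p(1\pm\beta)/2$.

Let $\mathcal G_{u,s}$ be generated by $Z_{[0,u]}$, $Y_{[0,s]}$ and $W$. Denote by $\mu_{u,s}$ the posterior law of $\sigma$, by $m_{u,s}$ its mean, which is balanced, and by $Q_{u,s}$ its covariance matrix. Set

$$\iota(u,s)=\ln\big(|\Sigma_N|\,\mu_{u,s}(\sigma)\big),\qquad I_N(\tau,s)=\frac{\mathbb E\,\iota(n\tau,s)}n,\qquad \mathcal E_N(\tau,s)=\frac{\mathbb E|\sigma-m_{n\tau,s}|^2}n .$$

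Thus $\iota$ is the information density and $I_N$ is the mutual information per neuron. By (C1) in Appendix C, $I_N$ is concave in $s$ and, with $\|\cdot\|$ the Frobenius norm,

$$\partial_sI_N=\tfrac12\mathcal E_N\le\tfrac12,\qquad\int_0^\infty\mathbb E\|Q_{u,s}\|^2ds\le n. \tag{3}$$

Let $\psi_p(s)=I(\sigma_1;Y^1_s,W_1)$, so that $\psi_0=\psi$. This function is non-decreasing and $\frac12$-Lipschitz, and it tends to $\ln2$. Uniformly for bounded $s$,

$$I_N(0,s)\to\psi_p(s),\qquad \iota(0,s)/n\ge\psi_p(s)-o_{\mathbb P}(1). \tag{4}$$

Indeed, the prior is at most $n+1$ times the uniform law on $\{\pm1\}^n$. So $\iota(0,s)+\ln(n+1)$ dominates the sum of the $n$ one-coordinate information densities, which are i.i.d. with mean $\psi_p(s)$ and bounded variance. Conversely, $I_N(0,s)\le\psi_p(s)$ because the side channels act independently on the coordinates.

We will show that $I_N(\tau,0)\to\Psi(\tau,0)$, where

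$$\Psi(\tau,s)=\inf_{r>0}\Big\{\psi_p(s+r)+\frac{\tau^2}{8r}\Big\}.$$

The proof rests on three propositions. The first bounds the growth of the information from above.

**Proposition 5.2.** *For fixed $\kappa>0$, $s\ge0$ and $0\le\tau_1<\tau_2$,*

$$I_N(\tau_2,s)-I_N(\tau_1,s)\le(\tau_2-\tau_1)\frac{\mathcal E_N(\tau_1,s)+\kappa^2}{4\kappa}+o(1).$$

The second extracts Gaussian measurements of $\sigma$ from a block $(0,L]$. For $1\le q\le d$, let

$$\chi_q(u)=\sqrt{2/L}\,\sin(q\pi u/L),\qquad\phi_q(u)=\sqrt{2/L}\,\cos(q\pi u/L),\qquad\lambda_q=\frac L{q\pi}.$$

With $\nu=\sqrt{(1+\bar Z_L)/L}$, define

$$U_q=-\frac1\nu\int_0^L\phi_q\,d\bar Z,\qquad V_q(w)=\frac{\lambda_q}\nu\sum_jw_j\int_0^L\chi_q\,dZ^j .$$

For a $2\times2$ covariance matrix $M$, let $\Gamma_M$ be the law on $\mathbb R^{2d}$ of

$$\big((\lambda_qG_q)_q,\ (\lambda_qG'_q+\xi_q)_q\big),$$

where the pairs $(G_q,G'_q)\sim\mathcal N(0,M)$ and the variables $\xi_q\sim\mathcal N(0,1)$ are all independent. Let $M(w,w')$ be the Gram matrix of $w,w'$ divided by $n$.

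**Proposition 5.3.** *Fix $L$, $d$ and a bounded continuous function $g$. Start the network with types $\sigma$ from the potential $y_0$. Then*

$$\mathbb E\,g\big(V(w),U-V(m)\big)-\Gamma_{M(w,\sigma-m)}(g)\longrightarrow0,$$

*uniformly over $\sigma\in\Sigma_N$, $y_0\in[N^{1/4},N^{3/4}]$ and balanced $w,m\in[-2,2]^n$.*

The third is the lower bound.

**Proposition 5.4.** *For all $\tau,\eta>0$, there are $u_N\in[n\tau,n\tau+O(1)]$ and $s_N\in[0,\eta]$ such that*

$$\mathbb E\Big[\big(\Psi(\tau,0)-2\eta(1+\tau)-\iota(u_N,s_N)/n\big)_+\Big]\longrightarrow0 .$$

### 5.1 Proof of Proposition 5.2

Let $u_i=n\tau_i$. Put $w=0$ up to time $u_1$, and $w=m_{u_1,s}$ afterwards. We track $y$ by the linear filter

$$d\hat y=(b-\varepsilon\hat y)\,du+\sum_jw_j\,dZ^j+\kappa\,(d\bar Z-\hat y\,du),\qquad\hat y_0=y_0 .$$

Given $\mathcal G_{u_1,s}$, the intensities $(\hat y_++1)/n$ define a law for the trains on $(u_1,u_2]$ that does not involve $\sigma$. A mutual information is at most the mean relative entropy with respect to any such reference law. By (C2),

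$$n\big(I_N(\tau_2,s)-I_N(\tau_1,s)\big)\le\int_{u_1}^{u_2}\mathbb E\,\mathrm{kl}(y_+,\hat y_++1)\,du, \tag{5}$$

where $\mathrm{kl}(x,x')=x\ln(x/x')-x+x'$.

*Step 1: the filtering error.* Let $e=y-\hat y$ and $c_j=\sigma_j-w_j-\kappa$. Since $\sigma-w$ is balanced,

$$de=-\big((\kappa+\varepsilon)e+\kappa(-y)_+\big)du+\sum_jc_j\,d\tilde Z^j,\qquad\bar c:=\frac1n\sum_jc_j^2=\frac{|\sigma-w|^2}n+\kappa^2 .$$

For a constant $K\ge3$, put $z=y+K$ and $R=e/\sqrt z$. Let $q\in\{2,6\}$. The jumps of $(e,z)$ are bounded. Along any jump, the derivative $\partial_e^i\partial_z^l$ of $e^qz^{-q/2}$, for $i+l\le3$, is bounded by $C(1+R^q)z^{-i/2-l}$. Moreover $|y|\le z$ and $(-y)_+\le1$. By Taylor's formula, the drift of $R^q$ is therefore

$$-q\kappa R^q+\frac{q(q-1)}2\,\bar c\,\frac{y_+}z\,R^{q-2}+O\big((\varepsilon+z^{-1/2})(1+R^q)\big), \tag{6}$$

with a constant independent of $K$ and $N$.

Take $q=6$ and fix $K$ large. For large $N$, the drift is at most $C-\kappa R^6$, so $\sup_u\mathbb ER_u^6\le C$. Hölder's inequality and Lemma 5.1(ii) then give

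$$\int_{u_1}^{u_2}\mathbb E\big[z^{-1/2}(1+|R|^5)\big]du\le Cn^{5/6}\Big(\int_{u_1}^{u_2}\mathbb Ez^{-3}du\Big)^{1/6}=o(n). \tag{7}$$

Integrating (6) with $q=2$, we obtain

$$2\kappa\int_{u_1}^{u_2}\mathbb ER_u^2\,du\le(u_2-u_1)\big(\mathcal E_N(\tau_1,s)+\kappa^2\big)+o(n). \tag{8}$$

*Step 2: the loss.* We claim that

$$\mathrm{kl}(y_+,\hat y_++1)\le\tfrac12R^2+Cz^{-1/2}(1+|R|^5). \tag{9}$$

If $z\ge4K$ and $|e|\le z/4$, we use $\mathrm{kl}(x,x')\le(x-x')^2/(2\min(x,x'))$. The left side of (9) is then at most

$$\frac{(|e|+1)^2}{2(z-K-|e|)}\le\frac12\big(|R|+z^{-1/2}\big)^2\big(1+2(K+|R|)z^{-1/2}\big).$$

Otherwise $z\le4K+16R^2$, and we use $\mathrm{kl}(x,x')\le(x-x')^2/x'$. The left side is then at most $2zR^2+2\le Cz^{-1/2}(1+|R|^5)$. This proves (9).

Combining (5) and (7)–(9) proves the proposition. ∎

### 5.2 Proof of Proposition 5.3

By compactness, it suffices to treat a sequence along which $M(w,\sigma-m)$ converges. The drift of $y$ satisfies

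$$\mathbb E\int_0^L|b-\varepsilon y_u|\,du\le C(1+y_0/\sqrt N)=o(\sqrt{y_0}),$$

and its martingale part has variance $O(y_0)$. Hence $\sup_{u\le L}|y_u/y_0-1|\to0$ and $\nu^2/y_0\to1$ in probability. In particular, $y>0$ on $[0,L]$ with probability tending to one.

We have $\phi_q=\lambda_q\chi_q'$, and $\chi_q$ vanishes at $0$ and $L$. Thus $-\int\phi_qy\,du=\lambda_q\int\chi_q\,dy$, and

$$U_q-V_q(m)=V_q(\sigma-m)-\frac1\nu\sum_j\int_0^L\phi_q\,d\tilde Z^j+o_{\mathbb P}(1).$$

Consider the three families of martingales, indexed by $q$,

$$\frac1{\sqrt{y_0}}\sum_jw_j\int\chi_q\,d\tilde Z^j,\qquad\frac1{\sqrt{y_0}}\sum_j(\sigma_j-m_j)\int\chi_q\,d\tilde Z^j,\qquad\frac1{\sqrt{y_0}}\sum_j\int\phi_q\,d\tilde Z^j .$$

Their jumps are $O(y_0^{-1/2})$, and their predictable brackets have deterministic limits. The third family is orthogonal to the first two, because $w$ and $\sigma-m$ are balanced. Each of the systems $(\chi_q)$ and $(\phi_q)$ is orthonormal. So the limiting brackets at time $L$ are the covariances of $(G_q,G_q',\xi_q)_q$, and (C4) concludes. ∎

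### 5.3 Proof of Proposition 5.4

Let $H(x)=\sqrt{x_+/2}$. For $x\geq0$, it satisfies $H(x)=\inf_{\kappa>0}\{x/(2\kappa)+\kappa/4\}$.

*Step 1: a barrier.* The inequality $(t+\delta)^2/(r+r')\le t^2/r+\delta^2/r'$, with $r'=\delta/(2\kappa)$, gives

$$\Psi(t+\delta,s)\le\Psi\big(t,s+\tfrac\delta{2\kappa}\big)+\frac{\kappa\delta}4\qquad(\delta,\kappa>0). \tag{10}$$

The function $\Psi$ is non-decreasing in both variables and $\frac12$-Lipschitz in $s$. By (10) with $\kappa=1$, it is also $\frac12$-Lipschitz in $t$.

Let $\tilde\Psi(t,s)$ be the average of $\Psi(t+t',s+s')$ against a smooth probability density supported in $[0,\eta]^2$. It is smooth with bounded derivatives, and $\Psi\le\tilde\Psi\le\min(\Psi+\eta,\ln2)$. It still satisfies (10), so $\partial_t\tilde\Psi\le H(\partial_s\tilde\Psi)$.

Set $\underline v(t,s)=\tilde\Psi(t,s)-2\eta(1+t)$. Since $H$ is uniformly continuous, we can fix $h\in(0,\eta]$ such that

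$$\partial_t\underline v(t,s)\le H\Big(\frac{\underline v(t,s+h)-\underline v(t,s)}h\Big)-\eta\qquad\text{for all }t,s\ge0. \tag{11}$$

We also fix an integer $J$ with $\psi_p(Jh)\ge\ln2-\eta$.

*Step 2: test functions and grid.* Let $\mathbf 1$ be the $2\times2$ matrix of ones, and let $D\in[0,4]$. The law $\Gamma_{D\,\mathrm{Id}}$ is the product of the two $\mathbb R^d$-marginals of $\Gamma_{D\mathbf 1}$. Uniformly in $D$,

$$\mathrm{KL}(\Gamma_{D\mathbf 1}\|\Gamma_{D\,\mathrm{Id}})=\frac12\sum_{q\le d}\ln(1+D\lambda_q^2)\xrightarrow[d\to\infty]{}\frac12\ln\frac{\sinh(L\sqrt D)}{L\sqrt D}.$$

Since $\sinh(x)/x\ge e^x/(1+2x)$, we can fix $L$, and then $d$, so that this relative entropy exceeds $L(\frac12\sqrt D-\eta)$ for every $D\in[0,4]$. By (C3) and the compactness of $[0,4]$, there is a finite set $\mathcal T$ of bounded continuous functions such that

$$\max_{g\in\mathcal T}\big\{\Gamma_{D\mathbf 1}(g)-\ln\Gamma_{D\,\mathrm{Id}}(e^g)\big\}\ge L\big(\tfrac12\sqrt D-\eta\big)\qquad(0\le D\le4). \tag{12}$$

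Let $k_N=\lceil n\tau/L\rceil$ and $s_i=s_0+ih$. Averaging over $s_0\in[0,h]$ and using (3), we find $s_0=s_0(N)$ such that

$$\frac1{k_N}\sum_{k<k_N}\sum_{i=0}^J\mathbb E\|Q_{kL,s_i}\|^2\le\frac nh. \tag{13}$$

We take $u_N=k_NL$ and $s_N=s_0(N)$ in the proposition, and we put

$$v_{k,i}=\iota(kL,s_i)/n,\qquad D_{k,i}=|\sigma-m_{kL,s_i}|^2/n .$$

All the terms $o_{\mathbb P}(1)$ below are uniform over the grid.

*Step 3: increments in time.* We prove that, for $k<k'\le k_N$ and $i\le J$,

$$v_{k',i}-v_{k,i}\ge\frac Ln\sum_{l=k}^{k'-1}\big(\tfrac12\sqrt{D_{l,i}}-\eta\big)-o_{\mathbb P}(1). \tag{14}$$

Fix $i$, and write $\mu_l,m_l,Q_l,D_l$ for the quantities at $(lL,s_i)$. Let $\mathcal F_l$ be generated by $\mathcal G_{lL,s_i}$ and $\sigma$. Let $P_l^{\sigma'}$ be the law of the trains on the block $(lL,(l+1)L]$, given their past, when the types are $\sigma'$. Put $\bar P_l=\sum_{\sigma'}\mu_l(\sigma')P_l^{\sigma'}$. By Bayes' formula,

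$$\Delta_l:=n(v_{l+1,i}-v_{l,i})=\ln\frac{dP_l^\sigma}{d\bar P_l}.$$

Let $g^{(l)}\in\mathcal T$ attain the maximum in (12) for $D=D_l$. With $U,V$ computed on this block, set

$$g_l=g^{(l)}\big(V(\sigma-m_l),\,U-V(m_l)\big),\qquad\zeta_l=\ln\int e^{g_l}\,d\bar P_l .$$

In this integral, all $\mathcal F_l$-measurable quantities, including $\sigma$, are frozen. Then $\mathbb E[e^{g_l-\zeta_l-\Delta_l}\mid\mathcal F_l]\le1$. Markov's inequality and a union bound show that, with probability tending to one,

$$\sum_{l=k}^{k'-1}\Delta_l\ge\sum_{l=k}^{k'-1}(g_l-\zeta_l)-3\ln n\qquad\text{for all }k<k'\le k_N.$$

The $g_l$ are uniformly bounded. By Doob's inequality, replacing them by $\mathbb E[g_l\mid\mathcal F_l]$ changes these sums by $O_{\mathbb P}(\sqrt n)$. In view of (12), it remains to show that

$$\sum_{l<k_N}\mathbb E\big|\mathbb E[g_l\mid\mathcal F_l]-\Gamma_{D_l\mathbf 1}(g^{(l)})\big|+\sum_{l<k_N}\mathbb E\big|\zeta_l-\ln\Gamma_{D_l\mathrm{Id}}(e^{g^{(l)}})\big|=o(n). \tag{15}$$

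The first sum is $o(n)$ by Proposition 5.3 and Lemma 5.1(iii).

For the second sum, draw $\sigma'$ from $\mu_l$, independently of $\sigma$ given $\mathcal G_{lL,s_i}$. The potential at time $lL$ computed from the trains with types $\sigma'$ has the same law as $y_{lL}$. So Lemma 5.1(iii) applies to it, and Proposition 5.3 applies to $P_l^{\sigma'}$. Up to errors of total mean $o(n)$, the variable $e^{\zeta_l}$ is therefore the average over $\sigma'$ of $\Gamma_{M(\sigma-m_l,\sigma'-m_l)}(e^{g^{(l)}})$.

Now $D_l=1-|m_l|^2/n-2\langle\sigma-m_l,m_l\rangle/n$. Given $\mathcal G_{lL,s_i}$, the two diagonal entries of this Gram matrix thus have the same mean, and variance $4m_l^\top Q_lm_l/n^2\le4\|Q_l\|/n$. The off-diagonal entry has conditional second moment $\|Q_l\|^2/n^2$. By (13), the mean distance from the Gram matrix to $D_l\,\mathrm{Id}$ tends to zero on average over $l$. Finally, for $g\in\mathcal T$, the map $M\mapsto\Gamma_M(e^g)$ is uniformly continuous on bounded sets and bounded away from zero. This proves (15), and hence (14).

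*Step 4: increments in $s$.* We prove that, for $k\le k_N$ and $i<J$,

$$v_{k,i+1}-v_{k,i}\le\tfrac h2D_{k,i}+o_{\mathbb P}(1). \tag{16}$$

Let $\pi_x$ be the density of $\mathcal N(hx,h\,\mathrm{Id})$ evaluated at $Y_{s_{i+1}}-Y_{s_i}$. Put $m=m_{kL,s_i}$ and $\bar\pi=\sum_{\sigma'}\mu_{kL,s_i}(\sigma')\pi_{\sigma'}$. Then

$$n(v_{k,i+1}-v_{k,i})=\ln\frac{\pi_\sigma}{\bar\pi}=\frac h2|\sigma-m|^2+\langle\sigma-m,B_{s_{i+1}}-B_{s_i}\rangle+\ln\frac{\pi_m}{\bar\pi}.$$

The middle term is conditionally a centered Gaussian variable of variance at most $4nh$, and $\mathbb E[\pi_m/\bar\pi]=1$. By a union bound, with probability tending to one, the last two terms are at most $n^{2/3}$ on the whole grid. This gives (16).

*Step 5: comparison.* Since $\frac12\sqrt D=H(D/2)$, (14) and (16) give, for $i<J$,

$$v_{k',i}-v_{k,i}\ge\frac Ln\sum_{l=k}^{k'-1}\Big[H\Big(\frac{v_{l,i+1}-v_{l,i}}h\Big)-\eta\Big]-o_{\mathbb P}(1). \tag{17}$$

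Let $\underline v_{k,i}=\underline v(kL/n,s_i)$. We show by downward induction on $i$ that $v_{k,i}\ge\underline v_{k,i}-o_{\mathbb P}(1)$ for all $k$. For $i=J$, (4) and (14) give

$$v_{k,J}\ge\ln2-\eta-\eta kL/n-o_{\mathbb P}(1),$$

which suffices because $\tilde\Psi\le\ln 2$.

Assume the claim for $i+1$. By (4), $v_{0,i}\ge\underline v_{0,i}$ with probability tending to one. On this event, suppose that $v_{k',i}<\underline v_{k',i}$, and let $k<k'$ be the last index with $v_{k,i}\ge\underline v_{k,i}$. For $k<l<k'$,

$$v_{l,i+1}-v_{l,i}\ge\underline v_{l,i+1}-\underline v_{l,i}-o_{\mathbb P}(1).$$

The term $l=k$ contributes at least $-\eta L/n$ to (17). Since $H$ is non-decreasing and uniformly continuous, (17) and (11) yield

$$v_{k',i}-v_{k,i}\ge\underline v_{k',i}-\underline v_{k,i}-o_{\mathbb P}(1).$$

This completes the induction, which has a fixed number $J$ of steps.

In particular, $v_{k_N,0}\ge\Psi(\tau,0)-2\eta(1+\tau)-o_{\mathbb P}(1)$. Moreover $\mathbb Ee^{-\iota(u,s)}\le1$, so the negative part of $v_{k_N,0}$ has mean at most $1/n$. The proposition follows. ∎

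### 5.4 Proof of Theorem 3.1

The functions $I_N$ are bounded and monotone. By (3) and Proposition 5.2 with $\kappa=1$, every subsequence has a further subsequence that converges locally uniformly to a Lipschitz function $I$. By (4), $I(0,\cdot)=\psi_p$.

At an interior point where $I$ is differentiable, concavity in $s$ gives $\mathcal E_N\to2\partial_sI$. Proposition 5.2 therefore implies

$$\partial_\tau I-\frac1{2\kappa}\partial_sI\le\frac\kappa4\qquad\text{almost everywhere}.$$

Integrating along almost every line of slope $-1/(2\kappa)$ and using continuity, we get

$$I(\tau,0)\le\psi_p\Big(\frac\tau{2\kappa}\Big)+\frac{\kappa\tau}4 .$$

The choice $\kappa=\tau/(2r)$, for arbitrary $r>0$, shows that $I(\tau,0)\le\Psi(\tau,0)$.

Conversely, Proposition 5.4 and (3) give $I(\tau,0)+\eta/2\ge\Psi(\tau,0)-2\eta(1+\tau)$ for every $\eta>0$. Hence

$$I_N(\tau,0)\longrightarrow\min_{0<r\le\infty}\Big\{\psi_p(r)+\frac{\tau^2}{8r}\Big\}. \tag{18}$$

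The case $p=0$ is Theorem 3.1. ∎

## 6 Proof of Theorem 3.2: misclassification

We now take $s=0$ and vary $p$. Write $m_u^p=\mathbb E[\sigma\mid Z_{[0,u]},W]$ and $m^0_u=\mathbb E[\sigma\mid Z_{[0,u]}]$. We first show that a small amount of side information cannot change the posterior mean substantially over a whole time interval.

**Lemma 6.1.** *Let $0<\tau'<\tau$ and $\delta>0$. If $p>0$ is small enough, then for all large $N$ there is $u\in[n\tau',n\tau]$ such that $\mathbb E|m_u^p-m_u^0|^2\le\delta n$.*

*Proof.* Suppose that no such $u$ exists along a subsequence. Take $L=\pi$, $d=1$ and $g(x,x')=\sin(\gamma x)\sin(\gamma x')$. Uniformly for bounded $M$,

$$\Gamma_M(g)=\gamma^2M_{12}+O(\gamma^4).$$

Consider a block $(u,u+L]\subset[n\tau',n\tau]$ with $u=kL$, and let $w=m_u^p-m_u^0$. We compare two laws of the triple formed by the past trains, $W$ and the block. The first is the true law. Under the second, the block is generated with types $\sigma'$ drawn from the posterior given the past trains alone, conditionally independently of $W$. The relative entropy of the first law with respect to the second is $I(W;\text{block}\mid Z_{[0,u]})$. Moreover,

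$$\mathbb E\langle w,\sigma\rangle=\mathbb E|w|^2>\delta n,\qquad\mathbb E\langle w,\sigma'\rangle=\mathbb E\langle w,m_u^0\rangle=0 .$$

Fix $\gamma$ small, depending only on $\delta$. By Proposition 5.3 with $m=0$ and Lemma 5.1(iii), the means of $g(V(w),U)$ under the two laws differ by at least $\gamma^2\delta/2$, for all but $o(n)$ blocks. By Pinsker's inequality, each of these blocks has conditional mutual information at least some $c(\delta)>0$, which does not depend on $p$. The chain rule gives

$$c(\delta)(\tau-\tau')\frac n\pi-o(n)\le I(W;Z_{[0,n\tau]})\le I(W;\sigma)\le np\ln2 .$$

This is impossible for small $p$. ∎

*Proof of Theorem 3.2.* Put

$$\varphi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad\omega(m)=\varphi(\beta)-\varphi(\beta m).$$

The entropy of a sign with mean $x$ is $\ln2-\varphi(x)$. So $\omega(m)$ is the mutual information between a sign with mean $m$ and a copy flipped with probability $(1-\beta)/2$. The function $\omega$ is concave and Lipschitz on $[-1,1]$. By the chain rule,

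$$\psi_p=\psi+pF,\qquad F(r)=\mathbb E\,\omega\big(\tanh(r+\sqrt rG)\big),\qquad F(\infty)=0 .$$

Write $J_N(\tau,p)$ for $I_N(\tau,0)$. By (18), $J_N(\tau,p)$ tends to $J(\tau,p)=\min_r\{f_\tau(r)+pF(r)\}$. Differentiating in the probability that each $W_j$ is non-zero, and using exchangeability, we find

$$\partial_pJ_N(\tau,p)=F_N(\tau,p):=\mathbb E\,\omega\big(\mathbb E[\sigma_1\mid Z_{[0,n\tau]},W_2,\dots,W_n]\big).$$

By Jensen's inequality, $F_N$ is non-increasing in both variables.

Let $\tau\ne\tau_c$, and let $r(p)$ be a minimizer for $J(\tau,p)$. Then

$$F(r(p))\le\frac{J(\tau,p)-J(\tau,0)}p\le F(r_\tau).$$

Since $r_\tau$ is the unique minimizer of $f_\tau$, we have $r(p)\to r_\tau$ as $p\to0$. The corresponding difference quotient of $J_N$ lies between $F_N(\tau,p)$ and $F_N(\tau,0)$. Hence

$$\liminf_NF_N(\tau,0)\ge F(r_\tau),\qquad\limsup_NF_N(\tau,p)\le F(r_\tau)\quad(p>0). \tag{19}$$

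Take $\tau'<\tau$ with $\tau'\neq\tau_c$, and take $p,u$ as in Lemma 6.1. By Jensen's inequality and exchangeability,

$$F_N(\tau,0)\le\mathbb E\,\omega(m^0_{u,1})\le\mathbb E\,\omega(m^p_{u,1})+C\sqrt\delta\le F_N(\tau',p)+C\sqrt\delta .$$

Apply (19) at $\tau'$, then let $\delta\to0$ and $\tau'\uparrow\tau$. By Lemma B.1, $F(r_{\tau'})\to F(r_\tau)$. We conclude that $F_N(\tau,0)\to F(r_\tau)$.

This holds for every $\beta\in(0,1)$. Comparing power series in $\beta$ identifies all the even moments of any limit law of $|m^0_{n\tau,1}|$. So $|m^0_{n\tau,1}|$ converges in law to $|\tanh(r_\tau+\sqrt{r_\tau}G)|$, read as $1$ if $r_\tau=\infty$. By (2), $\mathcal R_N(T)$ converges to the Bayes error of the scalar channel, which is $\mathbb P(G>\sqrt{r_\tau})$. ∎

## 7 Proof of Theorem 3.3: exact recovery

### 7.1 Below the threshold

Take $p=0$, so that $\Psi(\tau,0)<\ln2$ for $\tau<\tau_c$. With $u_N,s_N$ as in Proposition 5.4, let $v=\iota(u_N,s_N)/n$ and $\mu=\mu_{u_N,s_N}$. Section 5.4 gives $\limsup\mathbb Ev\le\Psi(\tau,0)+\eta/2$. Together with Proposition 5.4, this yields

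$$\limsup_N\mathbb E|v-\Psi(\tau,0)|\le C\eta .$$

The inequality $\mu(\sigma)\ge1/n$ implies $v\ge\ln2-o(1)$. Hence every estimator satisfies

$$\mathbb P(\tilde\sigma=\sigma)\le\frac1n+\mathbb P\Big(\mu(\sigma)\ge\frac1n\Big)\le\frac{C\eta}{\ln2-\Psi(\tau,0)}+o(1).$$

Letting $\eta\to0$ proves (i).

### 7.2 Comparing two vectors of types

We return to the original time scale. For $A>1$, let $\mathcal A_{t_1,t_2}$ be the event that $X$ spends at least half of $[t_1,t_2]$ in $[1/A,A]$. By Lemma 5.1(i)–(ii) and Markov's inequality, if $t_2-t_1\ge1$,

$$\mathbb P_{\theta,\sigma}(\mathcal A_{t_1,t_2}^c)\le C\big(A^{-1}+N^{-1/2}\big)^\rho . \tag{20}$$

**Lemma 7.1.** *For every $A>1$ there is $c>0$ with the following property for large $N$. If $\theta,\theta'\in\Theta$, and $\sigma,\sigma'\in\Sigma_N$ differ in $k\ge1$ coordinates, then for all $t_1<t_2$,*

$$\mathbb E_{\theta,\sigma}\Bigg[\sqrt{\frac{\mathcal L_{t_1,t_2}(\theta',\sigma')}{\mathcal L_{t_1,t_2}(\theta,\sigma)}}\ \mathbf 1_{\mathcal A_{t_1,t_2}}\ \Bigg|\ Z_{[0,t_1]}\Bigg]\le2e^{-c(t_2-t_1)\sqrt k}.$$

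*Proof.* Write $X=X^{\theta,\sigma}$ and $X'=X^{\theta',\sigma'}$. In Steps 1 and 2, these processes start from arbitrary values $X_0\in[1/A,A]$ and $X_0'\in\mathbb R$. Constants depend only on $A$ and $\Theta$.

*Step 1: the intensities separate.* For $t\le1$, and some deterministic $d_t$,

$$D_t:=a'X'_t-aX_t=d_t+\frac1{\sqrt N}\sum_j\int_0^tc_j(t-s)\,d\tilde Z_s^j,\qquad c_j(s)=a'\sigma_j'e^{-\alpha's}-a\sigma_je^{-\alpha s}.$$

The $c_j$ are bounded, and $k$ of them are bounded away from zero on $[0,1]$. So

$$\gamma_t:=\frac1N\sum_j\int_0^tc_j(s)^2ds\ge\frac{ckt}N.$$

For $s\le1$, we have $\mathbb EX_s\ge\min(X_0,v_0)$ and $\mathbb EX_s^2\le C$. The isometry and (C4) give

$$\mathbb ED_t^2\ge c(d_t^2+\gamma_t),\qquad\mathbb ED_t^4\le C(d_t^4+\gamma_t^2+\gamma_t/N).$$

By the Paley–Zygmund inequality,

$$\mathbb P(D_t^2\ge ckt/N)\ge c\min(1,kt).$$

Likewise $\mathbb E(X_t-X_0)^4\le C(t^2+1/N)$, so $X_t\notin[1/(2A),2A]$ has probability at most $C(t^2+1/N)$.

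Let $\ell=\ell_0/\sqrt k$, with $\ell_0\in(0,1)$ small and fixed. For large $N$ and $t\in[\ell/2,\ell]$, the event

$$\{D_t^2\ge ckt/N\}\cap\{1/(2A)\le X_t\le2A\}$$

has probability at least $c\ell_0-C(\ell_0^2+1/N)\ge c'>0$. On this event,

$$\Big(\sqrt{a'(X_t')_+}-\sqrt{aX_t}\Big)^2\ge c\min(D_t^2,1)\ge ck\ell/N .$$

By Fubini's theorem, with probability at least $c'/2$, the event holds for a fraction at least $c'/2$ of the times in $[\ell/2,\ell]$. Since $k\ell^2=\ell_0^2$, the Hellinger process

$$\mathcal H_t=N\int_0^t\Big(\sqrt{a'(X'_s)_+}-\sqrt{a(X_s)_+}\Big)^2ds$$

satisfies $\mathbb P(\mathcal H_\ell\ge c_1)\ge c_1$ for some $c_1>0$.

*Step 2: one block.* Let $S_t$ be the square root of the likelihood ratio on $(0,t]$, and let $\zeta=1-\mathbb ES_\ell$. By (C2), $\mathbb ES_\ell^2\le1$. Hence $\mathbb E(S_\ell-1)^2\le2\zeta$ and $\mathbb P(S_\ell<1/2)\le8\zeta$. By (C2) again,

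$$\zeta\ge\mathbb E\big[S_\ell(e^{\mathcal H_\ell}-1)\big]\ge\frac{c_1}2(c_1-8\zeta).$$

Thus $\mathbb ES_\ell\le1-c_2$ for some $c_2\in(0,1/2]$.

*Step 3: iteration.* Now start $S$ at time $t_1$, and condition on $Z_{[0,t_1]}$. Let $T_1$ be the first time $t\ge t_1$ with $X_t\in[1/A,A]$. Let $T_{i+1}$ be the first such time $t\ge T_i+\ell$.

The intervals $[T_i,T_i+\ell)$ cover the time spent in $[1/A,A]$. So on $\mathcal A_{t_1,t_2}$ we have $T_M\le t_2$, where $M=\lceil(t_2-t_1)/(2\ell)\rceil$. The process $S$ is a non-negative supermartingale. Optional stopping, the strong Markov property of $(X,X')$ and Step 2 give

$$\mathbb E[S_{t_2};\,T_M\le t_2]\le\mathbb E[S_{T_M};\,T_M\le t_2]\le(1-c_2)^{M-1}\le2e^{-c_2M}.\qquad∎$$

### 7.3 Known parameters

Let $\tau>\tau_c$. Draw $\sigma'$ from the posterior given $Z_{[0,T]}$, and let $\mathsf d$ be its Hamming distance to $\sigma$. By (2) and Theorem 3.2, $\mathbb E\,\mathsf d/n\le2\mathcal R_N(T)\to0$. Hence $\mathbb P(\mathsf d>\delta n)\to0$ for every $\delta>0$.

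The posterior mass of a vector is at most one, and at most its likelihood ratio against $\sigma$. It is therefore at most the square root of this ratio. Since $T\asymp\sqrt n$, Lemma 7.1 gives

$$\mathbb P(1\le\mathsf d\le\delta n,\ \mathcal A_{0,T})\le2\sum_{1\le k\le\delta n}\binom nke^{-c\sqrt{nk}} .$$

We have $\ln\binom nk\le\sqrt{nk}\,\sqrt{k/n}\,\ln(en/k)$. If $\delta=\delta(A)$ is small, this is at most $\frac c2\sqrt{nk}$ for all $k\le\delta n$, and the sum tends to zero. Letting $A\to\infty$ in (20), we get $\mathbb P(\sigma'=\sigma)\to1$.

The estimator $\hat\sigma_T(\theta)$ is a posterior mode, so it succeeds with at least this probability. By symmetry, its probability of success is the same for every $\sigma$.

### 7.4 Unknown parameters

Let $\theta^\circ\in\Theta_N$ be within $N^{-3}$ of $\theta$. By (1), for $t\le T$,

$$\big|a^\circ(X_t^{\theta^\circ,\sigma})_+-a(X_t^{\theta,\sigma})_+\big|\le CN^{-3}\big(1+\bar Z_T/\sqrt N\big).$$

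Construct both networks by thinning the same Poisson measures. They agree until one of them accepts a point that the other rejects. Since $\mathbb E\bar Z_T\le CNT$, this happens before time $T$ with probability at most

$$CnT\,N^{-3}(1+\sqrt NT)=O(N^{-1/2}).$$

We may therefore work under $\mathbb P_{\theta^\circ,\sigma}$.

Since $a^\circ T'/\sqrt N\to\tau$, Section 7.3 shows that $\hat\sigma_{T'}(\theta^\circ)=\sigma$ with probability tending to one. In that case, an error requires a pair $(\theta',\hat\sigma_{T'}(\theta'))$ with wrong types whose likelihood on $(T',T]$ is at least that of $(\theta^\circ,\sigma)$.

There are $O(N^9)$ pairs, and they are all determined at time $T'$. By Lemma 7.1 and Markov's inequality, the probability that such a pair exists and $\mathcal A_{T',T}$ holds is $O(N^9e^{-cN^{1/4}})$. Letting $N\to\infty$, and then $A\to\infty$ in (20), completes the proof of Theorem 3.3. ∎

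## Appendix A. Proof of Lemma 5.1: a priori estimates

The process $y$ jumps only when it is positive, its jumps have size one, and its drift is positive below zero. Hence $y>-1$. Its mean solves $x'=b-\varepsilon x$, so it lies between $\sqrt Nx_0$ and $\sqrt Nv_0$. This proves (i).

Let $\rho=\frac12\min(1,\inf_\Theta b)$ and $f(y)=(y+2)^{1-\rho}$. For $y>0$,

$$\frac y2\big[f(y+1)+f(y-1)-2f(y)\big]\ge-\frac{\rho(1-\rho)}2\,y\,(y+1)^{-1-\rho}\ge-\rho(1-\rho)(y+2)^{-\rho}.$$

For all $y>-1$, the generator applied to $f$ is therefore at least

$$(1-\rho)(b-\rho)(y+2)^{-\rho}-\varepsilon f(y).$$

By (i) and Jensen's inequality, $\mathbb Ef(y_u)\le CN^{(1-\rho)/2}$. Dynkin's formula gives (ii).

For $u\in[kL,(k+1)L]$, we have $\mathbb E[y_u\mid y_{kL}]\le y_{kL}+(b+\varepsilon)L$. By Jensen's inequality,

$$\mathbb E(y_{kL}+2)^{-\rho}\le C_L\,\mathbb E(y_u+2)^{-\rho}.$$

So (ii) yields $\sum_{k\le n\tau/L}\mathbb P(y_{kL}<N^{1/4})=O(nN^{-\rho/4})$. By (i), $\mathbb P(y_{kL}>N^{3/4})=O(N^{-1/4})$. This proves (iii). ∎

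## Appendix B. The scalar variational problem

**Lemma B.1.** *We have $0<\tau_c<\infty$. For $\tau>\tau_c$, the unique minimizer of $f_\tau$ is $\infty$. For $0<\tau<\tau_c$, the unique minimizer is the smallest positive solution of $4r^2\operatorname{mmse}(r)=\tau^2$. On $(0,\tau_c)$, this solution is continuous, increasing and bounded in $\tau$.*

*Proof.* A Gaussian change of measure gives

$$\operatorname{mmse}(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r\,|G|).$$

Thus $0<\ln2-\psi(r)\le e^{-r/2}$, and $\tau_c$ is positive and finite. For $\tau>\tau_c$, we have $f_\tau(r)>\ln2=f_\tau(\infty)$ for every finite $r$.

The function $x\mapsto\operatorname{sech}(e^x)$ and the density of $\ln|G|$ are log-concave, and convolution preserves log-concavity. So $\ln(r^2\operatorname{mmse}(r))$ is strictly concave in $\ln r$. It tends to $-\infty$ at both ends. Hence $4r^2\operatorname{mmse}(r)$ increases strictly up to some $r^*<\infty$, and then decreases strictly. Since

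$$f_\tau'(r)=\frac{4r^2\operatorname{mmse}(r)-\tau^2}{8r^2},$$

the only possible finite local minimizer is the root in $(0,r^*)$. For $\tau<\tau_c$, the minimum of $f_\tau$ is below $\ln2$, so it is attained at this root. ∎

## Appendix C. Classical results

**(C1) Gaussian channel** [9, 11]. Let $\sigma$ be a bounded random vector and $\mathcal G$ a sigma-field. Let $Y_s=s\sigma+B_s$, where the Brownian motion $B$ is independent of $(\sigma,\mathcal G)$. If $m_s$ and $Q_s$ are the conditional mean and covariance of $\sigma$ given $\mathcal G$ and $Y_{[0,s]}$, then

$$\partial_sI(\sigma;\mathcal G,Y_{[0,s]})=\tfrac12\mathbb E|\sigma-m_s|^2,\qquad\partial_s\mathbb E|\sigma-m_s|^2=-\mathbb E\|Q_s\|^2 .$$

**(C2) Point process likelihoods** [13, Chapters III–IV]. Let a non-explosive multivariate point process have intensities $\lambda^j$ under $P$. Let $\lambda'^j$ be other non-negative, locally bounded, predictable functionals. Define

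$$S_t^2=e^{-\sum_j\int_0^t(\lambda'^j-\lambda^j)}\prod_j\prod_{s\le t:\,\Delta Z^j_s=1}\frac{\lambda'^j_s}{\lambda^j_s},\qquad\mathcal H_t=\frac12\sum_j\int_0^t\big(\sqrt{\lambda'^j}-\sqrt{\lambda^j}\big)^2 .$$

Then $S^2$, $Se^{\mathcal H}$ and $S$ are non-negative $P$-supermartingales. If the $\lambda'^j$ are bounded away from zero and define a non-explosive law $P'$, then on $[0,t]$,

$$\mathrm{KL}(P\|P')=\mathbb E\sum_j\int_0^t\mathrm{kl}(\lambda^j,\lambda'^j).$$

**(C3) Donsker–Varadhan formula** [8, Lemma 1.4.3]. For probability measures on a Polish space, $\mathrm{KL}(P\|P')=\sup_g\{P(g)-\ln P'(e^g)\}$. The supremum is over bounded continuous functions.

**(C4) Martingales** [13, Chapter VIII]. Consider vector martingales started at zero, whose jumps are bounded by constants tending to zero. Suppose that their predictable brackets converge in probability, at each time, to a continuous deterministic function. Then they converge in law to the continuous Gaussian martingale with that bracket. We also use the following form of the Burkholder–Davis–Gundy inequality for integrals against compensated point processes:

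$$\mathbb EM_t^4\le C\Big(\mathbb E\langle M\rangle_t^2+\mathbb E\sum_{s\le t}|\Delta M_s|^4\Big).$$
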